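# How Often Must the Loss Be Relearned? A Round Hierarchy for Second-Order Regression with Loss-Minimization Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

In bounded realizable regression with $\log|\mathcal F|\le k$, van der Hoeven [2026] attains absolute error of order $\sqrt{\bar\sigma k/n}+k/n$, up to an iterated logarithm, where $\bar\sigma$ is the average conditional variance. That estimator revises its loss function after every sample. We determine how many revisions are needed when $\mathcal F$ is accessed only through an oracle that minimizes sums of arbitrary, possibly non-convex, pointwise losses.

For every fixed number $J$ of adaptive rounds, and $\mathrm{polylog}(n)\le k\le n/\mathrm{polylog}(n)$, the best worst-case ratio to the second-order rate is
$$(n/k)^{2^{-J}}$$
up to logarithmic factors. One call per round achieves this ratio. The lower bound allows $\exp(k/\mathrm{polylog}(n))$ calls, a known feature distribution and improper outputs, and it holds on problems with $\bar\sigma\le k/n$. At this noise level, therefore, no single pointwise loss beats the worst-case rate of least squares by more than logarithmic factors. For $k=n^a$ with fixed $0<a<1$, and polynomially many calls, $(1+o(1))\log_2\log_2 n$ rounds are necessary and sufficient to reach the second-order rate up to logarithmic factors. The lower bound extends to oracles that sample from exponential weights.

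## 1 Introduction

Let $D_n=\{(X_t,Y_t)\}_{t=1}^n$ be an i.i.d. sample with labels in $[-1,1]$, and let $\mathcal F$ be a finite class of functions into $[-1,1]$. The problem is *realizable* if $\mathbb E[Y\mid X]=f^\star(X)$ for some $f^\star\in\mathcal F$. Write
$$\|f\|_1=\mathbb E_X|f(X)|,\qquad \bar\sigma=\mathbb E[(Y-f^\star(X))^2].$$
With a uniform prior, Theorem 2 of van der Hoeven [2026] gives, with probability at least $1-\delta$,
$$\|\widehat f-f^\star\|_1\le C\sqrt{\frac{\bar\sigma\,\Gamma_0}{n}}+\frac{C\,\Gamma_0}{n},\qquad \Gamma_0=\log\frac{|\mathcal F|(1+\log n)}{\delta}.\tag{1}$$

The estimator behind (1) runs two online learners, one of which keeps rebuilding the loss of the other. Weaker guarantees need nothing of the kind. One least-squares fit gives the rate $\sqrt{\log|\mathcal F|/n}$, and one log-loss fit gives a first-order bound. Could a well-chosen loss, or a short sequence of losses, deliver (1)?

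To make the question precise, call
$$L(f)=\sum_{i}\ell_i(f(x_i))\tag{2}$$
a *pointwise objective*. The sum is finite, the points $x_i$ need not come from the sample, and the functions $\ell_i:[-1,1]\to\mathbb R$ are arbitrary. The *oracle* receives $L$ and returns a minimizer over $\mathcal F$.

A *$(J,q)$-learner* sees $D_n$ and has no access to $\mathcal F$ other than the oracle. In each of $J$ rounds it submits a batch of objectives, which may depend on the data and on the answers from earlier rounds. It makes at most $q$ calls in total and then outputs any function. It may be randomized and computationally unbounded. Our upper bound holds under any tie-breaking rule, and our lower bound holds with lexicographic tie-breaking.

**Contributions.** Let $k$ be an upper bound on $\log|\mathcal F|$.

- **An algorithm with one call per round.** Theorem 1 shows that $J$ calls achieve the second-order rate raised to the power $1-2^{-J}$, up to logarithmic factors and without knowledge of $\bar\sigma$.
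- **A matching lower bound.** Theorem 2 shows that this exponent is optimal at noise level $k/n$, even with $\exp(k/\mathrm{polylog}(n))$ calls. For fixed $J$, it covers all $\mathrm{polylog}(n)\le k\le n/\mathrm{polylog}(n)$.
- **The number of rounds.** For $k=n^a$, Corollary 3 shows that $(1+o(1))\log_2\log_2n$ rounds are needed, and suffice, to recover (1) up to logarithmic factors with polynomially many calls.
- **Exponential weights.** Theorem 6 gives the same lower bound when the oracle samples from an exponential weights distribution.

**Related Work.** Foster and Krishnamurthy [2021] show that least squares misses first-order rates in cost-sensitive classification and that the log loss attains them. Li and Jun [2025] ask whether minimizing some loss gives a second-order bound. Their answer, the betting loss, contains an inner maximization over $\mathcal F$ and is not of the form (2). The case $J=1$ of Theorem 2 shows that no objective of that form can replace it.

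Li, Han and Jun [2026] study misspecified classes and the failure of squared loss there. Compton and Schramm [2026] prove a barrier for convex M-estimators in a heteroskedastic linear model. These negative results concern particular losses or convex ones. Ours allows all pointwise losses, chosen adaptively. Lower bounds on oracle calls are known for adversarial online learning [Hazan and Koren, 2016; Attias et al., 2026], whereas our data are i.i.d. and realizable.

A $\log\log$ number of stages is familiar from batched and oracle-efficient bandits [Perchet et al., 2016; Gao et al., 2019; Simchi-Levi and Xu, 2022]. There the stages govern how data are collected. Here the learner holds the whole sample from the start.

We borrow several ideas. Our loss is a quasi-likelihood [Wedderburn, 1974], and its analysis follows the triangular-discrimination argument of Foster and Krishnamurthy [2021]. Revealing one layer per round is the usual template for parallel lower bounds [Nemirovski, 1994; Balkanski and Singer, 2018]. The geometric cancellation in Lemma 4 is inspired by the two-envelope paradox [Broome, 1995]. The block splitting in Lemma 7 follows Montgomery-Smith [1990].

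**Notation.** We write $[N]=\{1,\dots,N\}$, $(u)_-=\max\{-u,0\}$, $H_{\le j}=(H_1,\dots,H_j)$ and $H_{<j}=H_{\le j-1}$. The letters $C$ and $c$, with or without subscripts, denote positive absolute constants.

## 2 Algorithm

Algorithm 1 minimizes a loss whose curvature is concentrated near the previous fit. Every such loss is minimized in expectation by the conditional mean. A better centre gives more curvature near $f^\star$, and hence a better next fit.

> **Algorithm 1: Re-centred Loss Minimization**
>
> **Input** Number of rounds $J\le n$
>
> Take disjoint blocks $B_1,\dots,B_J\subseteq[n]$ of size $\lfloor n/J\rfloor$, and set $g_0=0$.
>
> **for** $j=1,\dots,J$ **do**
> $$g_j\in\arg\min_{f\in\mathcal F}\ \sum_{t\in B_j}\int_0^{f(X_t)}\frac{u-Y_t}{1/n+|u-g_{j-1}(X_t)|}\,du$$
> **Output** $\widehat f=g_J$

**Theorem 1.** *Let $n\ge4$ and $\delta\in(0,1)$. Set $\Gamma=\log(eJ|\mathcal F|/\delta)$ and $\rho=\sqrt{\bar\sigma J\Gamma/n}+J\Gamma/n$. On every realizable problem, with probability at least $1-\delta$, Algorithm 1 satisfies*
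$$\|\widehat f-f^\star\|_1\le (C\rho\log n)^{1-2^{-J}}.$$
*For $J=\lceil\log_2\log_2n\rceil$, the right-hand side is at most $2C\rho\log n$.*

*Proof.* Fix $j$, condition on the earlier blocks, and write $g=g_{j-1}$. The excess loss of $f$ over $f^\star$ on one example is
$$W_f=\Delta_f(X)+(f^\star(X)-Y)\,\psi_f(X),$$
where, pointwise,
$$\Delta_f=\int_{f^\star}^{f}\frac{u-f^\star}{1/n+|u-g|}\,du,\qquad \psi_f=\int_{f^\star}^{f}\frac{du}{1/n+|u-g|}.$$
Let $\lambda=2\log(1+2n)$. Then $|\psi_f|\le\lambda$, $0\le\Delta_f\le2\lambda$ and $|W_f|\le2\lambda$. By realizability,
$$\mathbb EW_f=\mathbb E\Delta_f,\qquad \mathbb EW_f^2\le2\lambda\,\mathbb E\Delta_f+\lambda^2\bar\sigma.$$

Put $\tau=2J\Gamma/n$. Apply Bernstein's inequality (Lemma 8) with a union bound over $f$ and $j$. The empirical excess loss of $g_j$ is at most zero, so with probability at least $1-\delta$, for all $j$,
$$\mathbb E\Delta_{g_j}\le\sqrt{4\lambda\tau\,\mathbb E\Delta_{g_j}+2\lambda^2\bar\sigma\tau}+2\lambda\tau.$$
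It follows that $\mathbb E\Delta_{g_j}\le r:=8\lambda(\sqrt{\bar\sigma\tau}+\tau)$. Note that $r\ge1/n$.

For $u$ between $f^\star$ and $f$ we have $|u-g|\le|f^\star-g|+|f-f^\star|$. Hence
$$\Delta_f\ge\frac{(f-f^\star)^2}{2\,(1/n+|f^\star-g|+|f-f^\star|)}.$$
Let $e_j=\|g_j-f^\star\|_1$. Cauchy–Schwarz gives $e_j^2\le2r(1/n+e_{j-1}+e_j)$, and so
$$e_j\le4\sqrt{r\max\{e_{j-1},r\}}.$$
If $16r\le1$, induction from $e_0\le1$ gives $e_j\le(16r)^{1-2^{-j}}$. If $16r>1$, use $e_J\le2$. The last claim follows from $\rho\ge1/n$ and $n^{2^{-J}}\le2$. □

## 3 A Matching Lower Bound

Each round of Algorithm 1 takes the square root of the ratio between the current error and the second-order rate. In the worst case, no choice of losses does better.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Suppose that $n\ge2$, $J\ge1$, and*
$$k\ge(C\log n)^{J+1},\qquad (n/k)^{2^{-J}}\ge C\log n,\qquad \log q\le\frac{k}{(C\log n)^{J+1}}.\tag{3}$$
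*For every $(J,q)$-learner there is a realizable problem with $\log|\mathcal F|\le k$ and $\bar\sigma\le k/n$ on which, with probability at least $9/10$,*
$$\|\widehat f-f^\star\|_1\ge\frac{(k/n)^{1-2^{-J}}}{(C\log n)^{J+2}}.\tag{4}$$
*The features are uniform on a finite set that depends only on $n$.*

*Proof sketch.* The class consists of $f^\star$ and $J$ layers of decoys. At each point, a decoy in layer $j$ has the same joint law as $f^\star$ with the label and with everything revealed before round $j$. An objective submitted in round $j$ therefore cannot favour $f^\star$, or a deeper layer, in expectation. We give layer $j$ enough freedom to beat the fluctuations of the deeper layers as well. Round $j$ then reveals nothing beyond layer $j$.

Exact indistinguishability is incompatible with realizability. We arrange, however, that realizability fails by only about $k/n$ in $L_1$. Replacing about that fraction of the labels by $\pm1$ restores it and adds variance of the same order. The learner gains too little information from these few labels to get past a layer. Section 4 gives the construction at a single point, and Appendix A completes the proof. □

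On these problems, (1) gives error $O(k/n)$ with high constant probability. The second condition in (3) only excludes cases in which Theorem 1 is already within logarithmic factors of the second-order rate.

### 3.1 Consequences

**A single loss.** Take $J=1$ and $(C\log n)^2\le k\le n/(C\log n)^2$. Every pointwise loss has worst-case error $\Omega(\sqrt{k/n}/\log^3n)$ over problems with $\bar\sigma\le k/n$. The loss may be non-convex and may depend on the data. The same bound applies to any aggregate of $\exp(k/(C\log n)^2)$ fits whose losses are selected before any fit is seen.

**The price of few rounds.** Let $P(J,q)$ be the infimum of all $P$ for which some $(J,q)$-learner has error at most $P\,(\sqrt{\bar\sigma k/n}+k/n)$, with probability at least $1/2$, on every realizable problem with $\log|\mathcal F|\le k$.

**Corollary 3.** *If (3) holds and $q\ge J$, then*
$$\frac{(n/k)^{2^{-J}}}{2(C\log n)^{J+2}}\le P(J,q)\le C'J\log n\cdot(n/k)^{2^{-J}}.$$
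*Now fix $a,\eta\in(0,1)$ and let $k=n^a$.*

1. *For $J=q=\lceil\log_2\log_2n\rceil$, we have $P(J,q)=O(\log n\log\log n)$.*
2. *For $J\le(1-\eta)\log_2\log_2n$ and $q\le\exp(n^{a/2})$, the quantity $P(J,q)$ grows faster than every power of $\log n$.*

*Proof.* The upper bounds follow from Theorem 1 with $\delta=1/2$, since $\Gamma=O(k)$ and the second-order rate is at least $k/n$. On the problem given by Theorem 2 that rate is at most $2k/n$, which gives the lower bound.

In the last case, $(n/k)^{2^{-J}}\ge2^{(1-a)(\log_2n)^\eta}$, while $(C\log n)^{J+2}=e^{O((\log\log n)^2)}$. So (3) holds for large $n$, and the claim follows. □

## 4 The Construction at One Point

A triple $(Z,G,G')$ is a *lazy cycle* if it is generated as follows. Fix $l\in\{1,2,3\}$ and numbers $p_0,\dots,p_{l-1}$, not necessarily distinct. Draw $i$ uniformly modulo $l$, and draw an independent fair bit $A$. Set $Z=p_i$ and $G=p_{i+1}$. Set $G'=Z$ if $A=1$, and $G'=G$ otherwise. The three variables have the same law.

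A *chain of length $J$* consists of finitely valued random variables $Z$, $Y$ and $H=(H_1,\dots,H_J)$, together with real functions $G_j,G_j'$ of $H_{\le j}$, such that for every $j$:

> **(C)** Conditionally on $(Y,H_{<j})$, the law of $(Z,G_j,G_j')$ is a mixture of lazy cycles.

Here $Z$ represents $f^\star(x)$, and $Y$ is a provisional label. The record $H_j$ is what round $j$ reveals, and $G_j,G'_j$ are two decoy values.

- The *bias* of the chain is $\mathbb E\big|\mathbb E[Y-Z\mid H,Z]\big|$.
- Its *noise* is $\mathbb E(Y-Z)^2$.
- A value $h$ is *$\gamma$-hiding* if, given $H=h$, $Z$ is uniform on two points at distance $2\gamma$. The chain *hides $\gamma$ with probability $p$* if $H$ is $\gamma$-hiding with probability at least $p$.

Some bias is unavoidable. Condition (C) gives $G_1$ and $Z$ the same squared loss, and with zero bias this would force $G_1=Z$. The next lemma moves the bias to rare outcomes on which $|G_1-Z|$ is large. There, a small bias suffices to equalize the losses.

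**Lemma 4.** *Let $w\ge1$, $R\ge2$ and $1\le m\le R$ be integers. Suppose that a chain of length $J$ has bias $\beta$, hides $1$ with probability $p$, and has all of $Z,Y,G_j,G_j'$ in $\mathbb Z\cap[-w,w]$. Then there is a chain of length $J+1$ that*

- *has these values in $\mathbb Z\cap[-w',w']$, where $w'=2R2^mw$;*
- *has bias at most $\beta+32\cdot2^{-m}w$ and noise at most $64R^2w^2$;*
- *hides $1$ with probability $p/6$.*

*Proof.* Mark the variables of the given chain with tildes. Independently, draw a copy $Z^\dagger$ of $\widetilde Z$, a fair bit $A$, and a uniform integer $U\in[-R2^mw,R2^mw]$. Define
$$d_i=(-2)^i(\widetilde Z-Z^\dagger),\qquad\theta=\frac{R+2}{4R+2},\qquad\mu_i=\frac{\theta^i}{2R+1}.$$
For $0\le i\le m$ we have $(4\theta)^i=(1+\frac3{2R+1})^i<5$. Hence
$$\theta^id_i^2\le20w^2,\qquad\theta^m|d_m|\le10\cdot2^{-m}w.\tag{5}$$

Independently of everything else, select a branch with probability proportional to its weight in the table, where $0\le i<m$.

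| Branch | Weight | $(Z,G_1)$ | $Y$ |
|---|---|---|---|
| direct | $1$ | $(U+\widetilde Z,\ U+Z^\dagger)$ | $U+\widetilde Y$ |
| swapped | $1$ | $(U+Z^\dagger,\ U+\widetilde Z)$ | $U+\widetilde Y$ |
| $(i,1)$ | $\mu_i$ | $(U,\ U+d_i)$ | $U-Rd_i$ |
| $(i,2)$ | $\mu_i$ | $(U+d_i,\ U+2d_i)$ | $U-Rd_i$ |
| $(i,3)$ | $\mu_i$ | $(U+2d_i,\ U)$ | $U-Rd_i$ |

The total weight $\Sigma$ satisfies $2\le\Sigma\le2+2/R\le3$. Set $G_1'=Z$ if $A=1$, and $G_1'=G_1$ otherwise. The remaining variables are defined in two cases.

- If the branch is direct and $A=0$, set $H_1=(\mathrm{go},U,Z^\dagger)$. For $1\le j\le J$, set $H_{j+1}=\widetilde H_j$, $G_{j+1}=U+\widetilde G_j$ and $G'_{j+1}=U+\widetilde G'_j$.
- Otherwise, set $H_1=(\mathrm{stop},A,Z,G_1)$. Let all later records be constant, and let all later decoy values equal $Z$.

*Condition (C).* Condition on the old chain, on $U$ and $Z^\dagger$, and on the group of the branch. The groups are {direct, swapped} and the triples $\{(i,1),(i,2),(i,3)\}$. This fixes $Y$ and makes $(Z,G_1,G_1')$ a lazy cycle, which proves (C) for $j=1$. For later indices, (C) is inherited from the old chain after "go". After "stop" it holds with a cycle of length one.

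*Range, hiding and noise.* The range follows from $|d_i|\le2^mw$ for $i<m$. The event "go" has probability at least $1/6$, and on it the hiding property is inherited. In the first two branches $|Y-Z|\le2w$. By (5), the noise is therefore at most
$$4w^2+\frac12\sum_{i<m}3\mu_i(R+2)^2\max d_i^2\le4w^2+30m\frac{(R+2)^2}{2R+1}w^2\le64R^2w^2.$$

*Bias.* Write
$$Y-Z=(\widetilde Y-\widetilde Z)\,\mathbf 1\{\text{direct or swapped}\}+\zeta.$$
The pair $(H,Z)$ is a function of $(\widetilde H,\widetilde Z)$ and of variables independent of the old chain. By Jensen's inequality, the first term contributes at most $\beta$ to the bias.

The term $\zeta$ vanishes in the direct branch, and every other branch stops. Since $A$ is independent of $(\zeta,Z,G_1)$, the contribution of $\zeta$ is
$$\sum_{z,g}\big|\mathbb E[\zeta\,\mathbf 1\{Z=z,G_1=g\}]\big|.$$
By the triangle inequality, it suffices to bound this sum conditionally on $(\widetilde Z,Z^\dagger)$.

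Let $Q_a$ be the mass function of $U+a$, so that $\|Q_a-Q_0\|_{\ell_1}\le2|a|/w'$. After multiplication by $\Sigma$, the branches contribute the following signed functions of $z$, arranged by the step $g-z$:

- the swapped branch contributes $d_0Q_{Z^\dagger}$ at step $d_0$;
- branches $(i,1)$ and $(i,2)$ contribute $-\mu_id_i\big(RQ_0+(R+1)Q_{d_i}\big)$ at step $d_i$;
- branch $(i,3)$ contributes $-\mu_i(R+2)d_iQ_{2d_i}=\theta^{i+1}d_{i+1}Q_{2d_i}$ at step $d_{i+1}$.

Replace every $Q_a$ by $Q_0$. By (5), the total change in $\ell_1$ is at most
$$\frac{4w^2+\sum_{i<m}\mu_i(6R+10)d_i^2}{w'}\le\frac{(4+100m)w^2}{w'}\le52\cdot2^{-m}w.$$
After the replacement, each step $d_i$ with $i<m$ receives $\theta^id_iQ_0$ and $-\theta^id_iQ_0$, which cancel. Only $\theta^md_mQ_0$ remains, and its norm is at most $10\cdot2^{-m}w$. Dividing the total by $\Sigma\ge2$ proves the bias bound. □

Enlarging the range from $w$ to $w'$ thus adds a round at a cost of about $w^2/w'$ in bias. Keeping this cost the same at every level produces a doubly exponential sequence of ranges.

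**Proposition 5.** *Let $J\ge1$, let $R\ge2$ be a power of two, and let $\varepsilon\ge4^{-R}$ satisfy $\varepsilon^{-2^{-J}}\ge4R$. There is a chain of length $J$ whose values lie in a set $V\subset[-\frac12,\frac12]$ with $|V|\le1/\varepsilon$. It has bias at most $32JR\varepsilon$ and noise at most $16R^2\varepsilon$. It hides some $\gamma\ge\frac14\varepsilon^{1-2^{-J}}$ with probability $6^{-J}$.*

*Proof.* Let $\kappa$ be the largest power of two with $\kappa^{2^J}\le1/\varepsilon$. Then $\kappa\ge4R$ and $\kappa\ge\frac12\varepsilon^{-2^{-J}}$. Put $w_j=\kappa^{2^j-1}$.

Start from the chain of length zero in which $Z=Y$ is uniform on $\{-1,1\}$. For $j=1,\dots,J$, apply Lemma 4 with $w=w_{j-1}$ and $2^m=\kappa w_{j-1}/(2R)$. This is allowed because $2\le2^m\le\varepsilon^{-1/2}\le2^R$. The new range is $\kappa w_{j-1}^2=w_j$, and the bias increases by at most $64R/\kappa$.

Finally, multiply all values by $\gamma=\kappa\varepsilon/2$. The range becomes $\gamma w_J\le\frac12$, and the bias is at most $32JR\varepsilon$. The noise is at most $64R^2w_{J-1}^2\gamma^2\le16R^2\varepsilon$. There are at most $2w_J+1\le1/\varepsilon$ values. □

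## 5 Exponential Weights

The online learners behind (1) maintain weights on $\mathcal F$, so it is natural to ask whether sampling is more useful than minimization. Given a prior $\pi$, the *sampling oracle* answers an objective $L$ with a fresh draw from the distribution proportional to $\pi(f)e^{-L(f)}$. Any learning rate can be absorbed into $L$.

**Theorem 6.** *Assume (3). For every $(J,q)$-learner that uses the sampling oracle, the conclusion of Theorem 2 holds for some problem and some prior with $\log(1/\pi(f))\le k$ for all $f\in\mathcal F$.*

The proof is in Appendix B. The prior-dependent bound of van der Hoeven [2026] is still $O(k/n)$ on these problems. A batched version of the two-learner scheme that accesses $\mathcal F$ only through such samples is therefore subject to the lower bounds of Corollary 3. The theorem does not cover exact computation of averages under the weights.

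## 6 Conclusion

With a loss-minimization oracle, the loss has to be learned in order to obtain second-order bounds. In the range (3), $J$ rounds leave a factor $(n/k)^{2^{-J}}$ up to $(\log n)^{O(J)}$. Running very many fits in parallel does not remove this factor, while $\lceil\log_2\log_2n\rceil$ sequential fits reduce it to logarithms.

Three limits of these results remain. The lower bound concerns black-box access and says nothing about running time for an explicitly described class. We determine the worst ratio over noise levels, rather than the optimal $J$-round error at every value of $\bar\sigma$. We also do not know whether $O(\log\log n)$ calls can attain (1) with no extra logarithmic factor.

## A Proof of Theorem 2

We first show that a small set of decoys can beat the fluctuations of any pointwise objective.

Let $N$ be a power of two. Let $\mathcal S\subseteq\{-1,1\}^N$ consist of the rows of a Hadamard matrix and their negatives. By orthogonality,
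$$\max_{h\in\mathcal S}\langle h,u\rangle\ge\|u\|_2\qquad\text{for every }u\in\mathbb R^N.\tag{6}$$
Let $\Omega_r$ be the set of sign vectors obtained by cutting $[N]$ into at most $r$ intervals and, on each interval, copying the corresponding entries of a member of $\mathcal S$. Then $|\Omega_r|\le(2N^2)^r$.

Given functions $G,G'$ on $[N]$ and $\omega\in\Omega_r$, the *$\omega$-selection* equals $G'(x)$ where $\omega_x=1$ and $G(x)$ elsewhere.

**Lemma 7.** *Let $V\subset[-1,1]$ be finite, and let $1\le r\le N$ be an integer. Let $(Z(x),G(x),G'(x))_{x\in[N]}$ be independent $V^3$-valued triples, each a mixture of lazy cycles. Fix $L(f)=\sum_x\ell_x(f(x))$. With probability at least $1-2e^{-c_0r}$, there is $g\in V^N$ with $L(g)\le L(Z)$ that differs in at most $r$ places from an $\omega$-selection with $\omega\in\Omega_r$.*

*Proof.* Condition on the mixture components. Let $A_x$ be the fair bits, and put $W_x=\ell_x(G(x))-\ell_x(Z(x))$. Each $W_x$ is uniform on a list of at most three numbers that sum to zero. Let $a_x$ be the largest absolute value in that list. Then
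$$\mathbb EW_x=0,\qquad\mathbb P(W_x\le-a_x/2)\ge\tfrac13,\qquad\mathbb EW_x^2\ge a_x^2/3.$$

Let $S$ contain $r$ indices with the largest $a_x$, and put $b^2=\sum_{x\notin S}a_x^2$. On $S$, let $g(x)$ minimize $\ell_x$ over $V$. Off $S$, use an $\omega$-selection. Then
$$L(g)-L(Z)\le\sum_{x\notin S}W_x\Big(1-\frac{A_x}2\Big)-\sum_{x\in S}(W_x)_--\frac12\sum_{x\notin S}\omega_xA_xW_x.\tag{7}$$
If $b=0$, we are done. Otherwise, by Hoeffding's inequality, the first sum is at most $b\sqrt r/400$ except with probability $e^{-cr}$. It remains to gain this much from the other two sums.

*Case 1: $a_x\ge b/\sqrt r$ for all $x\in S$.* Except with probability $e^{-r/24}$, at least $r/6$ of these indices have $W_x\le-a_x/2$. The second sum is then at least $b\sqrt r/12$. By (6), we can choose $\omega$ to make the third sum nonnegative.

*Case 2: some $x\in S$ has $a_x<b/\sqrt r$.* Then $a_x<b/\sqrt r$ for all $x\notin S$. Scan $[N]$, and close an interval $I$ as soon as $m_I:=\sum_{x\in I\setminus S}a_x^2\ge b^2/r$. Each closed interval has $m_I<2b^2/r$, and the leftover has mass below $b^2/r$. So there are between $r/2$ and $r$ closed intervals. Merge the leftover into the last one.

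The variables $T_I=\sum_{x\in I\setminus S}A_xW_x^2$ are independent, lie in $[0,m_I]$, and have mean at least $m_I/6$. Hence $\mathbb P(T_I\ge m_I/12)\ge1/12$. Except with probability $e^{-r/192}$, this event occurs for at least $r/48$ intervals. Applying (6) on each interval gives $\omega\in\Omega_r$ with
$$\frac12\sum_{x\notin S}\omega_xA_xW_x\ge\frac12\sum_I\sqrt{T_I}\ge\frac r{96}\cdot\frac b{\sqrt{12r}}\ge\frac{b\sqrt r}{400}.$$
In both cases the right-hand side of (7) is at most zero. □

*Proof of Theorem 2.* Take $C_1$ sufficiently large, and then $C$ sufficiently large in terms of $C_1$. Condition (3) forces $n$ to be large and gives $6^J\le k\le n$. Choose powers of two $R\in[\log_2n,2\log_2n)$ and $N\in[100n^2,200n^2)$. Set
$$\Lambda=\lceil C_1\log n\rceil,\qquad s=\Big\lfloor\frac k{\Lambda^{J+1}}\Big\rfloor,\qquad r_j=s\Lambda^{J+1-j}\quad(1\le j\le J+1),\qquad\varepsilon=\frac s{6400JRn}.$$
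Then $s\ge1$, $s\ge k/(2\Lambda^{J+1})$, $q\le e^s$ and $n^{-2}\le\varepsilon\le k/n$. Proposition 5 therefore applies. Take the chain it provides, and rename its label $Y^\circ$.

**A random class.** Attach an independent copy of the chain to each $x\in[N]$, and let $f^\star(x)=Z(x)$.

For $j\le J$, layer $\mathcal F_j$ consists of all $\omega$-selections between $G_j$ and $G'_j$ with $\omega\in\Omega_{r_j}$, modified in at most $2r_j$ places to arbitrary values in $V$. We index its members by $\omega$ and the list of modifications. This index set is deterministic and has size at most
$$(2N^2)^{r_j}(N|V|+1)^{2r_j}\le n^{15r_j}.$$
The layer itself is determined by $(H_{\le j}(x))_x$.

Put $\mathcal F_{J+1}=\{f^\star\}$ and $\mathcal F=\bigcup_j\mathcal F_j$. For $0\le j\le J$, let $M_j$ be the number of indices in layers above $j$. Then $M_j\le n^{16r_{j+1}}$. In particular, $\log|\mathcal F|\le16r_1\log n\le k$.

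**Realizable labels.** Let $X$ be uniform on $[N]$. At $x$, draw a provisional label from the conditional law of $Y^\circ$ given $(H,Z)=(H(x),Z(x))$. Let $\nu(x)$ be its mean.

If $\nu(x)\ne Z(x)$, replace the label by $y=-\mathrm{sign}(\nu(x)-Z(x))$ with probability
$$\frac{\nu(x)-Z(x)}{\nu(x)-y}.$$
Since $|\nu(x)|,|Z(x)|\le\frac12$, this number lies in $[0,1]$ and is at most $2|\nu(x)-Z(x)|$. The resulting label has mean exactly $Z(x)$, so the problem is realizable.

Averaged over the random problem, each label is replaced with probability at most $64JR\varepsilon=s/(100n)$. Moreover,
$$\mathbb E\bar\sigma\le16R^2\varepsilon+\frac94\cdot\frac s{100n}\le\frac k{100n}.$$
By Markov's inequality and a union bound over pairs, each of the following fails with probability at most $1/100$:

1. $\bar\sigma\le k/n$;
2. at most $s$ sample labels are replaced;
3. $X_1,\dots,X_n$ are distinct.

We may use the attached variable $Y^\circ(x)$ as the provisional label on the first visit to $x$, and fresh draws on later visits. Conditionally on $(H(x),Z(x))_x$, the sample is then i.i.d. from the problem just defined.

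Under items 2 and 3, the data arise from $(X_t,Y^\circ(X_t))_t$ by one of at most $(2n+1)^s$ fixed *patterns*. A pattern specifies at most $s$ positions and the signs to put there.

**A simulated oracle.** Any objective can be written as $\sum_{x\in[N]}\ell_x(f(x))$. On the finite set $V^N$, lexicographic tie-breaking amounts to adding $\sum_x\tau_xf(x)$ for sufficiently small and rapidly decreasing $\tau_x>0$. We may thus assume that every objective is injective on $V^N$.

The simulated oracle answers a round-$j$ call with the minimizer over $\mathcal F_1\cup\dots\cup\mathcal F_j$. Fix a pattern, and run the learner on the corresponding data with this oracle. Its round-$j$ objectives are measurable with respect to
$$\mathcal G_j=\sigma\Big(X_1,\dots,X_n,\ \text{the learner's random seed},\ (Y^\circ(x),H_{<j}(x))_{x\in[N]}\Big).$$

Fix one such objective $L$ and an index in a layer $i>j$, and let $f$ be the corresponding function. We claim that
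$$\mathbb P\Big(\min_{g\in\mathcal F_j}L(g)>L(f)\ \Big|\ \mathcal G_j\Big)\le2e^{-c_0r_j}.\tag{8}$$

Let $f_0$ be $f$ before its modifications, and let $S'$ be the set of modified points. If $i=J+1$, then $f_0=Z$ and $S'=\emptyset$. Otherwise, at each $x$, the index prescribes either $f_0(x)=G_i(x)$ or $f_0(x)=G_i'(x)$. By (C), both have the same conditional law as $Z(x)$ given $(Y^\circ(x),H_{<i}(x))$.

The decoy values $G_j(x)$ and $G_j'(x)$ are functions of $H_{<i}(x)$. Consequently, given $\mathcal G_j$, the triple $(f_0(x),G_j(x),G_j'(x))$ has the same law as $(Z(x),G_j(x),G_j'(x))$. These triples are conditionally independent over $x$, and by (C) each is a mixture of lazy cycles.

Apply Lemma 7 with $r=r_j$, with $\ell_x$ replaced by zero on $S'$. Then set the resulting $g$ equal to $f$ on $S'$. We obtain $L(g)\le L(f)$ using at most $r_j+2r_{j+1}\le2r_j$ modifications, so $g\in\mathcal F_j$. This proves (8).

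A union bound over patterns, rounds, calls and indices has total failure probability at most
$$\sum_{j=1}^J(2n+1)^s\,e^s\,n^{16r_{j+1}}\cdot2e^{-c_0\Lambda r_{j+1}}\le\frac1{100},\tag{9}$$
because $s\le r_{j+1}$ and $C_1$ is large. Outside this event, every simulated answer minimizes its objective over all of $\mathcal F$. Under items 2 and 3, induction over rounds now shows that the real and simulated runs on $D_n$ coincide.

**The remaining error.** The output $\widetilde f$ of the simulated run on $D_n$ is determined by $D_n$, the seed and $(H(x))_x$. Given these, the values $Z(x)$ at unsampled points are independent, with their conditional laws given $H(x)$.

Each unsampled point has a $\gamma$-hiding record with probability at least $6^{-J}$. At such a point, $|\widetilde f(x)-Z(x)|\ge\gamma$ with conditional probability at least $1/2$. There are at least $0.99N$ unsampled points, and $6^{-J}N\ge n$. Two applications of the Chernoff bound show that, with probability at least $99/100$, at least $6^{-J}N/10$ points have error at least $\gamma$. In that case
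$$\|\widetilde f-f^\star\|_1\ge\frac{6^{-J}}{40}\,\varepsilon^{1-2^{-J}}\ge\frac{(k/n)^{1-2^{-J}}}{(C\log n)^{J+2}},$$
where we used $\varepsilon\ge(k/n)/(12800JR\Lambda^{J+1})$.

Altogether, with probability at least $95/100$ over the problem and the run, both $\bar\sigma\le k/n$ and (4) hold. By averaging, some fixed problem has $\bar\sigma\le k/n$ and satisfies (4) with probability at least $9/10$. □

## B Proof of Theorem 6

Use the random problem of Appendix A. Give each index in layer $j$ the weight $\alpha_j$, where
$$\alpha_{J+1}=1,\qquad\alpha_j=100e^sM_j\alpha_{j+1}.$$
Let $\pi$ be the distribution on $\mathcal F$ induced by the normalized weights. For every $f\in\mathcal F$,
$$\log\frac1{\pi(f)}\le\log(M_0\alpha_1)\le16\log n\sum_{j=1}^{J+1}r_j+J(s+5)\le\Lambda r_1\le k.$$

In round $j$, let the simulated oracle sample an index from layers $1,\dots,j$, with probability proportional to its weight times $e^{-L}$. Include its randomness in the seed. The round-$j$ objectives are again $\mathcal G_j$-measurable. Thus (8), (9) and the error bound for the simulated run are unchanged, and no tie-breaking is needed.

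Outside the event in (9), layer $j$ contains an index whose loss is no larger than that of any deeper index. The real oracle therefore chooses a deeper layer with probability at most
$$\frac{M_j\alpha_{j+1}}{\alpha_j}=\frac1{100e^s}.$$
Conditionally on not doing so, its answer has the simulated law. Couple the two oracles call by call. Since $q\le e^s$, the two runs separate with additional probability at most $1/100$. The total probability is at least $94/100$, and averaging completes the proof. □

## C Concentration Inequalities

We use the following standard bounds; see Boucheron et al. [2013, Chapter 2].

**Lemma 8.**

1. *(Bernstein) If $W_1,\dots,W_m$ are i.i.d. with $|W_i|\le b$, then with probability at least $1-e^{-t}$,*
$$\mathbb EW_1\le\frac1m\sum_iW_i+\sqrt{\frac{2t\,\mathbb EW_1^2}m}+\frac{bt}m.$$
2. *(Hoeffding) If the $W_i$ are independent and centred with $|W_i|\le a_i$, then for $t>0$,*
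$$\mathbb P\Big(\sum_iW_i>t\Big)\le\exp\Big(-\frac{t^2}{2\sum_ia_i^2}\Big).$$
3. *(Chernoff) A sum of independent Bernoulli variables whose mean is at least $\mu$ is smaller than $\mu/2$ with probability at most $e^{-\mu/8}$.*
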